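# Sharp Thresholds for Out-of-Bag Error Estimation in Majority-Vote Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** While the out-of-bag (OOB) error routinely replaces a test set for bagged classifiers, the existing stability theory for arbitrary base learners does not survive the final majority vote. We determine when the OOB error of a majority vote is consistent for every base learner and every distribution. Suppose that $B$ classifiers are trained on bags of $m$ out of $n$ observations, and that a bag contains a given observation with probability $p$. For $n^7\le B\le\infty$, the worst-case mean squared error of the OOB estimator, relative to the error rate of the ensemble with one observation withdrawn, is of exact order
$$
\min\Big\{1,\ \frac{m}{\sqrt n},\ \frac{\log B}{\sqrt n\,\operatorname{arccosh}(1/p)}\Big\}.
$$
This holds for the bootstrap and for subsampling at every size $1\le m<n$. In particular, the infinite ensemble has a uniformly consistent OOB error if and only if $m=o(\sqrt n)$. A finite bootstrap ensemble has one if and only if $\log B=o(\sqrt n)$. The upper bound extends the recent proof of the Gotsman–Linial conjecture from low-degree polynomials to functions with geometrically decaying spectrum. The lower bound uses an explicit base learner on pure noise.

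## 1 Introduction

Given a label $y$ and covariates $x$, bagging trains a classifier on many random subsamples and predicts $y$ by majority vote (Breiman, 1996a). Each observation is missed by some of the subsamples, so the corresponding classifiers can be tested on it at no extra cost. The resulting out-of-bag (OOB) error is the default measure of accuracy for random forests. On empirical grounds, Breiman (1996b, 2001) argued that it is as accurate as a test set of the size of the training set. It is natural to ask how much of this reliability is guaranteed by resampling alone, whatever the base learner and the distribution.

Existing approaches to OOB inference include delta-method and jackknife intervals (Rajanala et al., 2022), consistency results for regression forests (Ramosaj and Pauly, 2019), and PAC-Bayesian bounds (Lorenzen et al., 2019; Masegosa et al., 2020). None answers this question. The intervals are supported by simulations, and the regression results assume that the forest itself is consistent. The PAC-Bayesian bounds control the error through low moments of the vote, so they need not approach it as $n$ grows.

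On the theoretical side, leave-one-out estimators are accurate when the learning rule is stable (Rogers and Wagner, 1978; Devroye and Wagner, 1979). Elisseeff et al. (2005) related the stability of bagging to that of the base learner. Soloff et al. (2024a) showed that the bagged *average* is stable for every bounded base learner, and Barber and Samworth (2026) extended this to other perturbations. However, an arbitrarily small change in the average can reverse the vote. For this reason Soloff et al. (2024b) replace the vote by a set-valued rule, and Barnhard et al. (2026) keep the vote shares. We know of no published condition on the resampling scheme that is necessary and sufficient for the ordinary vote to be stable, or for its OOB error to be consistent.

We make three contributions. First, we bound both the instability of the vote and the mean squared error of the OOB estimator. As in Mentch and Hooker (2016) and Wager and Athey (2018), we treat the average vote as a U-statistic and use the decay of its Hoeffding components (Hoeffding, 1948). We do not need the first component to dominate. Instead, we build on the proof by OpenAI (2026) of the conjecture of Gotsman and Linial (1994) that the sign of a low-degree polynomial has small average sensitivity. That theorem does not give the right order when the bags contain most of the data, so we prove a version with a weaker notion of degree. Second, we construct base learners that attain the bound at every bag size. Third, we show that the guarantee for infinite ensembles transfers to the classifier trained on all $n$ points for most sample sizes, but not for all.

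Section 2 defines the estimator and its target. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $N=n-1$, and set $\operatorname{sgn}(0)=1$. The letter $C$ denotes a universal constant whose value may change between occurrences, and $\asymp$ means equality up to universal constants. For $f:\{\pm1\}^N\to\mathbb R$, we write $f(u)=\sum_{A\subseteq[N]}\hat f(A)\prod_{j\in A}u_j$. The average sensitivity of $G:\{\pm1\}^N\to\{\pm1\}$ is $\operatorname{Inf}(G)=\sum_j\mathbb P\{G(u)\ne G(u^{\oplus j})\}$, where $u$ is uniform and $u^{\oplus j}$ is $u$ with coordinate $j$ reversed.

## 2 The Preamble

### 2.1 Subsampled Majority Votes

Let $\mathcal D_n=(Z_1,\dots,Z_n)$, where $Z_i=(X_i,Y_i)\in\mathcal X\times\{\pm1\}$. A **base learner** is a measurable map $h(x;z_1,\dots,z_m,\omega)\in\{\pm1\}$, where $\omega$ is a random seed. A **bag** is a random sequence $I$ of $m$ indices from $[n]$. Draw independent copies $(I_b,\omega_b)$, $b\in[B]$, independently of the data, and put $h_b(x)=h(x;Z_{I_b},\omega_b)$. The ensemble and its OOB versions are
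$$
g(x)=\operatorname{sgn}\sum_{b=1}^Bh_b(x),\qquad g_i(x)=\operatorname{sgn}\sum_{b:\,i\notin I_b}h_b(x).
$$
The mean OOB vote is
$$
f_i(x)=\mathbb E\big[h_1(x)\mathbf 1\{i\notin I_1\}\mid\mathcal D_n\big].
$$
For $B=\infty$ we set $g(x)=\operatorname{sgn}\mathbb E[h_1(x)\mid\mathcal D_n]$ and $g_i=\operatorname{sgn}f_i$.

### 2.2 The OOB Error and Its Target

Let $R(g)$ be the probability that the fitted classifier $g$ mislabels an independent test point $(X,Y)$. The OOB error and its target are
$$
\hat R_n=\frac1n\sum_{i=1}^n\mathbf 1\{g_i(X_i)\ne Y_i\},\qquad \bar R_n=\frac1n\sum_{i=1}^nR(g_i).
$$
Thus $\bar R_n$ is the error rate of the ensemble once a random observation, and every voter that used it, is withdrawn. It satisfies $\mathbb E\hat R_n=\mathbb E\bar R_n$. We return to $R(g)$ in Proposition 1 and Theorem 3. Our main object is
$$
\mathcal E(n,m,B)=\sup_{h,P}\ \mathbb E(\hat R_n-\bar R_n)^2,
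$$
where the supremum is over all base learners and all distributions $P$ of $(X,Y)$.

### 2.3 Stability and Effective Degree

Let $\mathcal D_n'$ be $\mathcal D_n$ with $Z_2$ replaced by an independent copy, and let $g_1'$ be the corresponding classifier. We measure the instability of the vote by
$$
\gamma_n=\mathbb E\,\big|\mathbb P\{g_1(X)=1\mid X,\mathcal D_n\}-\mathbb P\{g_1'(X)=1\mid X,\mathcal D'_n\}\big|.
$$
For $B=\infty$, this is the probability that replacing one training point changes the predicted label.

With $p=\mathbb P(1\in I)$, define the **effective degree**
$$
d=\min\Big\{m,\ \frac{\log(nB)}{\lambda}\Big\},\qquad\lambda=\operatorname{arccosh}(1/p).
$$
Note that $\lambda\asymp\log(1/p)$ for $p\le3/4$, and $\lambda\asymp\sqrt{1-p}$ for $p\ge1/2$.

## 3 Theoretical Results

We work under two conditions throughout.

**Assumption 1.** The observations are independent with common law $P$, and $n\ge2$.

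**Assumption 2.** Each bag is drawn uniformly, either without replacement with $1\le m\le n-1$, or with replacement with $1\le m\le n$.

There is no margin, smoothness or dimension condition, and the base learner may depend on $(n,m,B)$. Assumption 2 gives $1/n\le p\le1-1/(2n)$, and $p\le3/4$ when sampling with replacement. In particular, $\lambda\le\log(2n)$ and $d\ge1/2$.

**Theorem 1.** *For every base learner, every $P$ and every $1\le B\le\infty$,*
$$
\gamma_n\le\frac{150\,d}{\sqrt n},\qquad\mathbb E(\hat R_n-\bar R_n)^2\le\frac{301\,d}{\sqrt n}.
$$

Theorem 1 identifies two separate safeguards. With small bags, the average vote is a polynomial of low degree in the data. With finitely many voters, the ensemble cannot resolve the exponentially small high-order components of that average. Either safeguard suffices, even if the vote is nearly tied at every test point. The next theorem shows that the bound cannot be improved.

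**Theorem 2.** *Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent fair sign. There is a universal constant $c_0>0$ such that, for every $n^7\le B\le\infty$, some base learner satisfies*
$$
\mathbb E(\hat R_n-\bar R_n)^2\ge c_0\min\{1,d/\sqrt n\}.
$$
*If $n\ge c_0^{-2}$, the same learner has $\gamma_n\ge(c_0/4)\min\{1,d/\sqrt n\}$.*

Under this distribution every classifier has error rate $1/2$. The lower bound therefore also holds with $R(g)$ or $\mathbb ER(g)$ as the target. Together, the two theorems answer the question raised in Section 1.

**Corollary 1.** *If $B\ge n^7$, then $\mathcal E(n,m,B)\asymp\min\{1,d/\sqrt n\}$. Along any sequence with $B\ge n^7$,*
$$
\mathcal E(n,m,B)\to0\quad\text{if and only if}\quad d=o(\sqrt n).
$$
*If $p$ is bounded away from one, the equivalence holds without any restriction on $B$.*

For the last claim, note that $B<n^7$ then gives $d=O(\log n)$, so both sides of the equivalence hold along such terms. Table 1 lists the main regimes.

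**Table 1.** Worst-case mean squared error for $B\ge n^7$. Each order is capped at one.

| Scheme | Order of $\mathcal E(n,m,B)$ | Uniformly consistent if and only if |
|---|---|---|
| $B=\infty$ | $m/\sqrt n$ | $m=o(\sqrt n)$ |
| $m\asymp n^\alpha$, fixed $0<\alpha<1$ | $\min\{n^\alpha,\log B/\log n\}/\sqrt n$ | $\alpha<1/2$ or $\log B=o(\sqrt n\log n)$ |
| Bootstrap, $m=n$ | $\log B/\sqrt n$ | $\log B=o(\sqrt n)$ |
| No replacement, $m\ge n/2$ | $\log B/\sqrt{n-m}$ | $\log B=o(\sqrt{n-m})$ |

The last row shows that very little data needs to be left out of each bag. If $B=n^a$ for a fixed $a\ge7$, the condition $n-m\gg\log^2n$ is necessary and sufficient. Truncating the Hoeffding decomposition and applying the Gotsman–Linial bound would give only $\sqrt n\log B/(n-m)$, which is vacuous when $n-m\le\sqrt n$.

We next consider the infinite ensemble trained on all $n$ observations. At a prescribed sample size, no guarantee is possible.

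**Proposition 1.** *For $B=\infty$ and every $n$ and $m$, there are $h$ and $P$ such that $R(g)=1$ and $\hat R_n=1/n$ with probability at least $1/e$.*

Such a learner is tuned to one sample size. For a fixed learner, these sample sizes are rare.

**Theorem 3.** *Fix $m$, $h$ and $P$, let $B=\infty$, and let $g^{(n)}$ be the ensemble trained on $\mathcal D_n$. For every integer $n_0\ge m$,*
$$
\frac1{\sqrt{n_0}}\sum_{n_0<n\le n_0+\sqrt{n_0}}\mathbb E\big\{\hat R_n-R(g^{(n)})\big\}^2\le\frac{Cm}{\sqrt{n_0}}.
$$

*Remark.* For $B=\infty$, the results also cover ensembles that threshold an average of scores in $[-1,1]$. Rounding each score randomly to $\pm1$, with the same mean, leaves $g$ and $g_i$ unchanged.

## 4 Discussion

We have shown that one parameter, the effective degree, governs both the stability of a majority vote and the worst-case accuracy of its OOB error. For large ensembles, resampling alone never guarantees the mean squared error $O(1/n)$ of a test set. It does guarantee consistency for bootstrap ensembles of any feasible size. That guarantee is lost in the limit $B=\infty$, which is the usual idealization in the theory of forests, unless $m=o(\sqrt n)$.

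The results have several limits. The learners in Theorem 2 are built for the purpose, and the theorem does not say that ordinary decision trees behave badly. The exponent in $B\ge n^7$ is not optimized, and we do not claim that Theorem 1 is sharp for small ensembles. We also leave open the sharp rates for finite averages of real-valued scores and for many classes.

# Supplementary Material

## A Auxiliary Results and Proofs of the Theorems

### A.1 Preliminaries

The four results in this subsection are proved in Section B. Let $\Delta_s$ be a sum of $s$ independent fair signs. For $f:\{\pm1\}^N\to\mathbb R$ and $D\ge0$, define the seminorm $\ell_D$ by
$$
\ell_D(f)^2=\sum_A\hat f(A)^2\,\mathbb P(\Delta_{|A|}>D).
$$
It is at most the $L^2$ norm, and it vanishes on polynomials of degree at most $D$. It also heavily discounts every degree much smaller than $D^2$.

**Proposition A.1.** *For every integer $N\ge1$, every $f:\{\pm1\}^N\to\mathbb R$, and all $D\ge0$ and $\eta>0$,*
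$$
\operatorname{Inf}(\operatorname{sgn}f)\le8D\sqrt N+8N^3\Big\{\frac{\ell_D(f)^2}{\eta^2}+\mathbb P(|f|<\eta)\Big\}.
$$

Suppose that $f$ has degree at most $m$. Adding a small positive constant removes its zeros without changing its sign. Taking $D=m$ and $\eta$ small then recovers the theorem of OpenAI (2026):
$$
\operatorname{Inf}(\operatorname{sgn}f)\le8m\sqrt N.\tag{1}
$$

**Lemma A.2.** *For every $1\le B\le\infty$, we have $\mathbb E(\hat R_n-\bar R_n)^2\le1/(4n)+2\gamma_n$.*

**Lemma A.3.** *Fix $x$, and fix two values $z_j^{+1},z_j^{-1}$ for each $2\le j\le n$. For $u\in\{\pm1\}^{\{2,\dots,n\}}$, let $f(u)$ be the value of $f_1(x)$ when $Z_j=z_j^{u_j}$ for all $j$. Then $f$ has degree at most $m$, and $\ell_D(f)^2\le e^{-\lambda D}$ for all $D\ge0$.*

The last lemma supplies the building block for the lower bound. It is a smooth function that is negative at exactly one even integer.

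**Lemma A.4.** *Let $\varepsilon\ge1/n$, and put*
$$
\sigma^2=2n\varepsilon,\qquad\lambda_*=\log(1+\sqrt\varepsilon),\qquad\varphi(w)=1-\exp\Big(\frac{2-w^2}{2\sigma^2}\Big).
$$
*There is a universal constant $C_0$ for which the following hold.*

1. *We have $\varphi(0)\le-(1+\sigma^2)^{-1}$, and $\varphi(w)\ge(1+4\sigma^2/w^2)^{-1}$ for $|w|\ge2$.*
2. *For every real $b$, the function $G(u)=\varphi(u_1+\dots+u_N+b)$ satisfies $\sum_A\hat G(A)^2(1+\varepsilon)^{|A|}\le e^{C_0\lambda_*}$.*
3. *If $W$ is integer valued with all point masses at most $n^{-1/2}$, then $\mathbb E[\mathbf 1\{W\ne0\}\log(1+16\sigma^2/W^2)]\le C_0\lambda_*$.*

### A.2 Proof of Theorem 1

Suppose first that $B<\infty$. Given the data, the variables $h_b(x)\mathbf 1\{1\notin I_b\}$ are independent. Each equals $0$ with probability $p$, and $\pm1$ with probabilities $\{1-p\pm f_1(x)\}/2$. Hence
$$
\mathbb P\{g_1(x)=1\mid\mathcal D_n\}=\Psi(f_1(x))
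$$
for a function $\Psi$ that depends only on $(B,p)$. A monotone coupling of the $B$ variables shows that $\Psi$ is nondecreasing and $(B/2)$-Lipschitz. The measure $\mathrm d\Psi$ therefore has mass at most one and density at most $B/2$. For $B=\infty$, the same representation holds with $\mathrm d\Psi$ the point mass at zero. In both cases,
$$
|\Psi(t)-\Psi(t')|=\int\mathbf 1\{\operatorname{sgn}(t-\tau)\ne\operatorname{sgn}(t'-\tau)\}\,\mathrm d\Psi(\tau).
$$

We pass to the cube by a standard device; see, for example, Blais et al. (2010). Draw $Z_j^{+1},Z_j^{-1}$ independently from $P$, draw a uniform $u$, and set $Z_j=Z_j^{u_j}$. Reversing $u_j$ replaces $Z_j$ by an independent copy. Let $f$ be the function in Lemma A.3 with $x=X$. Since $f_1$ is symmetric in $Z_2,\dots,Z_n$,
$$
N\gamma_n=\mathbb E\int\operatorname{Inf}\{\operatorname{sgn}(f-\tau)\}\,\mathrm d\Psi(\tau).\tag{2}
$$
By (1), $\gamma_n\le8m/\sqrt N\le12m/\sqrt n$.

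For $B<\infty$, we also apply Proposition A.1 inside (2). We have $\ell_D(f-\tau)^2=\ell_D(f)^2\le e^{-\lambda D}$ and $\int\mathbb P(|f-\tau|<\eta)\,\mathrm d\Psi(\tau)\le B\eta$. Thus
$$
N\gamma_n\le8D\sqrt N+8n^3\big(\eta^{-2}e^{-\lambda D}+B\eta\big).
$$
Take $\eta=1/(Bn^3)$ and $D=\log(n^9B^2)/\lambda$. The last term then equals $16$. Since $N\ge n/2$ and $\log(nB)/\lambda\ge1/2$,
$$
\gamma_n\le\frac{8D+16}{\sqrt N}\le\frac{(72+32)\sqrt2\,\log(nB)}{\lambda\sqrt n}\le\frac{150\log(nB)}{\lambda\sqrt n}.
$$
This proves the first claim. The second follows from Lemma A.2 and $d\ge1/2$. ∎

### A.3 Proof of Theorem 2

Here $\bar R_n=1/2$. Let $a\in\{0,1\}$ have the parity of $n$. We use the standard bounds
$$
\frac1{2\sqrt n}\le\mathbb P(\Delta_n=a)=\max_t\mathbb P(\Delta_n=t)\le\frac1{\sqrt n}.\tag{3}
$$
We also use the following observation. Suppose that $\mathbb E[-Y_ih_1(X_i)\mid\mathcal D_n,\,i\notin I_1]\ge\nu>0$. Given the data, $-Y_i\sum_{b:\,i\notin I_b}h_b(X_i)$ then has mean at least $B(1-p)\nu$ and variance at most $B(1-p)$. By Chebyshev's inequality,
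$$
\mathbb P\{g_i(X_i)=Y_i\mid\mathcal D_n\}\le\frac{2n}{B\nu^2}.\tag{4}
$$
For $B=\infty$, both sides are zero.

Let $c>0$ be a sufficiently small universal constant, and put $k=\lfloor c\min\{d,\sqrt n\}\rfloor$. The constants $C$, $C_0$ and $C_1$ below do not depend on $c$.

**Step 1: the case $k=0$.** It suffices to obtain a lower bound of order $n^{-1/2}$. We adapt the classical example of a tied majority (Devroye et al., 1996, Chapter 24). Let $h$ be a random sign with mean $(y_1-a/N)/2$, where $y_1$ is the first label in the bag. On the event $\sum_jY_j=a$, inequality (4) applies to every $i$ with $\nu=1/(2N)$. Its right side is at most $8nN^2/n^7\le1/8$. By (3) and Jensen's inequality,
$$
\mathbb E(\hat R_n-1/2)^2\ge\frac{(3/8)^2}{2\sqrt n}.
$$

From now on $k\ge1$, so $m\ge k/c$ and $\sqrt n\ge k/c$. We build a learner whose OOB predictions fail when any one of $k$ independent random walks is tied.

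**Step 2: parameters.** Let $r=m$ when sampling without replacement, and $r=\lceil m/4\rceil$ when sampling with replacement. Given $i\notin I$, the bag has at least $r$ distinct indices with probability at least $1/3$. Indeed, with replacement the expected number of repeated draws is at most $m(m-1)/(2N)\le m/2$, and Markov's inequality applies. On that event, the first $r$ distinct indices form a uniform $r$-subset of $[n]\setminus\{i\}$.

Define $\sigma$, $\lambda_*$ and $\varphi$ as in Lemma A.4, and define $\Lambda$, using
$$
\varepsilon=\max\Big\{\frac{2(N-r)}r,\ \frac{\log^2n}n\Big\},\qquad\Lambda=e^{C_1k\lambda_*},\qquad C_1=4C_0+2.
$$
We claim that, for small $c$,
$$
\Lambda^6\le B^{1/14},\qquad64n^2\Lambda^3(1+\varepsilon)^{-r/2}\le\frac1{56\sqrt n}.\tag{5}
$$

Under both sampling schemes, $2(N-r)/r\le32(1/p-1)$. With replacement, this follows from $2N/r\le8n/m\le8/p$ and $p\le3/4$. Also $\lambda\ge\log(1+\sqrt{1/p-1})$. Hence $\lambda_*\le6\lambda+n^{-1/2}\log n$, and
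$$
k\lambda_*\le6c\log(nB)+c\log n\le8c\log B.
$$
This gives the first inequality in (5).

For the second, it suffices to show that $r\log(1+\varepsilon)\ge A_c(\log n+k\lambda_*)$, where $A_c\to\infty$ as $c\to0$. There are two cases.

* Suppose that $r\le N/2$. Then $\varepsilon\ge N/r\ge2$, so $r\log(1+\varepsilon)\ge r\lambda_*\ge k\lambda_*/(4c)$. The function $t\mapsto t\log(1+N/t)$ is increasing. Evaluating it at $t=1/(4c)\le\min\{r,\sqrt n/4\}$ gives $r\log(1+\varepsilon)\ge(\log n)/(8c)$.
* Suppose that $r>N/2$. Then $\varepsilon\le2$, so $r\log(1+\varepsilon)\ge n\varepsilon/8$. Both $\log n$ and $k\lambda_*$ are at most $\sqrt{n\varepsilon}$. Therefore $n\varepsilon\ge\frac12(\log n)(\log n+k\lambda_*)$, and $\log n\ge2\log(1/c)$.

This proves (5).

**Step 3: the ideal vote.** Let $\xi_l(x)\in\{\pm1\}$ encode the $l$th binary digit of $x$. The variables $w_{jl}=Y_j\xi_l(X_j)$, for $j\in[n]$ and $l\in[k]$, are independent fair signs. For an $N\times k$ sign matrix $w$, define
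$$
F(x;w)=\prod_{l=1}^k\varphi\Big(\sum_jw_{jl}+\xi_l(x)-a\Big).
$$
Let $F_i$ be its value at $x=X_i$ and the rows $j\ne i$. In terms of the independent even integers $W_l=\sum_{j=1}^nw_{jl}-a$,
$$
F_i=\prod_{l=1}^k\varphi\big(W_l+(1-Y_i)\xi_l(X_i)\big).
$$
Let $E_l$ be the event that $W_l=0$, that $|W_{l'}|\ge4$ for all $l'\ne l$, and that
$$
\sum_{l'\ne l}\log(1+16\sigma^2/W_{l'}^2)\le4C_0k\lambda_*.
$$
The second requirement fails with probability at most $3k/\sqrt n\le1/4$. By Lemma A.4(3) and Markov's inequality, the probability that the second holds and the third fails is at most $1/4$. Both requirements are independent of $W_l$. The events $E_l$ are disjoint, so their union $E$ satisfies
$$
\mathbb P(E)\ge\frac k{4\sqrt n}.\tag{6}
$$

On $E_l$, the $l$th factor of $F_i$ is $\varphi(0)<0$ if $Y_i=1$, and $\varphi(\pm2)>0$ if $Y_i=-1$. For $l'\ne l$, the argument of the $l'$th factor has modulus at least $|W_{l'}|/2\ge2$. Since $1+\sigma^2\le2ne^{2\lambda_*}$, Lemma A.4(1) gives
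$$
-Y_iF_i\ge\frac{e^{-4C_0k\lambda_*}}{1+\sigma^2}\ge\mu:=\frac1{2n\Lambda}\qquad\text{on }E,\text{ for every }i.\tag{7}
$$

**Step 4: estimating the ideal vote from one bag.** Fix $x$, and expand $F=\sum_A\hat F(A)w^A$ over $A\subseteq[N]\times[k]$, where $w^A=\prod_{(j,l)\in A}w_{jl}$. The $k$ factors of $F$ depend on disjoint sets of variables, so Lemma A.4(2) gives
$$
\sum_A\hat F(A)^2(1+\varepsilon)^{|A|}\le\Lambda.\tag{8}
$$
Let $\rho(A)\le|A|$ be the number of rows that $A$ meets. Let $F^\flat$ be the part of the expansion with $\rho(A)\le r/2$. By (8),
$$
\mathbb E(F-F^\flat)^2\le\Lambda(1+\varepsilon)^{-r/2}.\tag{9}
$$
A uniform $r$-subset $J$ of the rows contains $s\le r/2$ given rows with probability
$$
\pi_s=\prod_{t=0}^{s-1}\frac{r-t}{N-t}\ge\Big(\frac r{2N-r}\Big)^s\ge(1+\varepsilon)^{-s}.
$$
Define
$$
K_J(x)=\sum_{A\subseteq J\times[k],\ \rho(A)\le r/2}\frac{\hat F(A)\,w^A}{\pi_{\rho(A)}}.
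$$
By construction, orthogonality and (8),
$$
\mathbb E_JK_J(x)=F^\flat(x;w),\qquad\mathbb E_{J,w}K_J(x)^2=\sum_{\rho(A)\le r/2}\frac{\hat F(A)^2}{\pi_{\rho(A)}}\le\Lambda.\tag{10}
$$
Since $F$ is symmetric in its rows, $K_J(x)$ is the same symmetric function of the selected rows for every $J$. It can therefore be computed from the selected observations without knowing their indices.

Put $T=56\sqrt n\Lambda$ and $M=4T/\mu$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. The base learner is as follows. If its bag has at least $r$ distinct observations, it computes $K_J(x)$ from the first $r$ of them and returns a random sign with mean $\operatorname{clip}(K_J(x)/M)$. Otherwise it returns a fair sign. Distinct indices carry distinct observations almost surely, because $X$ is continuous.

**Step 5: the OOB error.** Define $F_i^\flat$ in the same way as $F_i$. Let $G_i$ be the event that
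$$
|F_i-F_i^\flat|\le\mu/4\qquad\text{and}\qquad\mathbb E_JK_J(X_i)^2\le T,
$$
where $J$ ranges over the $r$-subsets of $[n]\setminus\{i\}$. The point $X_i$ is independent of the other rows. Hence Markov's inequality with (9) and (10), followed by (5) and (6), gives
$$
\mathbb P(G_i^c)\le64n^2\Lambda^3(1+\varepsilon)^{-r/2}+\frac\Lambda T\le\frac1{28\sqrt n}\le\frac{\mathbb P(E)}7.
$$
We have $|M\operatorname{clip}(t/M)-t|\le t^2/M$ for all $t$. On $E\cap G_i$, it follows from (7) and (10) that
$$
\mathbb E[-Y_ih_1(X_i)\mid\mathcal D_n,\,i\notin I_1]\ge\frac13\cdot\frac{\mu-\mu/4-T/M}{M}=\frac{\mu^2}{24T}\ge\frac1{Cn^{5/2}\Lambda^3}.
$$
By (4), (5) and $B\ge n^7$, on this event
$$
\mathbb P\{g_i(X_i)=Y_i\mid\mathcal D_n\}\le\frac{Cn^6\Lambda^6}B\le CB^{-1/14}\le\frac C{\sqrt n}\le Cc\le\frac18.
$$
Averaging over $i$ gives $\mathbb E(\hat R_n\mid E)\ge\frac78\cdot\frac67=\frac34$. Therefore
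$$
\mathbb E(\hat R_n-1/2)^2\ge\frac{\mathbb P(E)}{16}\ge\frac k{64\sqrt n}\ge\frac c{128}\min\Big\{1,\frac d{\sqrt n}\Big\}.
$$
Together with Step 1, this proves the first claim with $c_0=c/128$.

Finally, if $n\ge c_0^{-2}$, then $1/(4n)$ is at most half of this lower bound, because $d\ge1/2$. The claim about $\gamma_n$ follows from Lemma A.2. ∎

### A.4 Proof of Proposition 1

Let $Y=1$, and let $X$ be Bernoulli with mean $1/n$. Let $h$ be a random sign with mean $x_1-1/(n-\frac12)$, where $x_1$ is the first covariate in the bag. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one $X_j$ equals one. The full mean vote is then $1/n-1/(n-\frac12)<0$, so $R(g)=1$. For $i\ne j$, the function $f_i$ has the sign of $1/(n-1)-1/(n-\frac12)>0$, whereas $f_j<0$. Hence $\hat R_n=1/n$. ∎

### A.5 Proof of Theorem 3

For $n>m$, let $\delta_n=\mathbb P\{g^{(n)}(X)\ne g^{(n-1)}(X)\}$. Each $g_i$ is the infinite ensemble trained on the other $n-1$ observations. Jensen's inequality and exchangeability give $\mathbb E\{\bar R_n-R(g^{(n)})\}^2\le\delta_n$. By Theorem 1, it remains to show that the sum of $\delta_n$ over the stated range is at most $Cm$.

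Draw $L=2n_0+1$ observations. For $s\in\{0,1\}^L$, define
$$
v(s)=\sum_{(i_1,\dots,i_m)}s_{i_1}\cdots s_{i_m}\,\mathbb E_\omega h(X;Z_{i_1},\dots,Z_{i_m},\omega),
$$
where the sum is over all bags from $[L]$ that the sampling scheme allows. This polynomial has degree at most $m$. If $s$ has at least $m$ ones, then $\operatorname{sgn}v(s)$ is the prediction of the infinite ensemble trained on the observations that $s$ selects. Apply (1) in dimension $L$, and average over the data and $X$. This gives
$$
L\sum_{t\ge m}\mathbb P\{\operatorname{Bin}(2n_0,\tfrac12)=t\}\,\delta_{t+1}\le8m\sqrt L.
$$
For $n_0\le t\le n_0+\sqrt{n_0}$, the binomial probability is at least $1/(C\sqrt{n_0})$. The required bound follows. ∎

## B Proofs for Section A.1

### B.1 Proof of Proposition A.1

The operator argument in Steps 1 and 3 is due to OpenAI (2026), and we give it in full. The additions here are the regularized weight and Step 2, which replaces an exact orthogonality relation by an approximate one.

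Set $\tilde f=\operatorname{sgn}(f)\max\{|f|,\eta\}$. It has the same sign as $f$, and
$$
\ell_D(\tilde f)^2\le2\ell_D(f)^2+2\eta^2\,\mathbb P(|f|<\eta).\tag{11}
$$
For matrices indexed by $\{\pm1\}^N$, write $\|\mathbf A\|^2=2^{-N}\sum_{u,v}|\mathbf A_{uv}|^2$. Let $\mathcal V_r$ be the space of functions $|\tilde f|^{1/2}q$, where $q$ is a polynomial of degree at most $r$, and let $\mathcal V_{-1}=\{0\}$. Let $\boldsymbol\Pi_r$ be the orthogonal projection onto $\mathcal V_r\cap\mathcal V_{r-1}^\perp$. Its rank is $\binom Nr$. With $\chi(u)=\prod_ju_j$, define the symmetric matrices
$$
\mathbf M=\sum_{r=0}^N(r-N/2)\boldsymbol\Pi_r,\qquad\mathbf H=\operatorname{diag}(\chi\operatorname{sgn}f),\qquad\mathbf C_j=\operatorname{diag}(u_j).
$$

**Step 1: reduction to an anticommutator.** We show that
$$
\operatorname{Inf}(\operatorname{sgn}f)\le2\|\mathbf{MH}+\mathbf{HM}\|^2.\tag{12}
$$
Since $\mathbf C_j$ is symmetric and maps $\mathcal V_r$ into $\mathcal V_{r+1}$, we have $\boldsymbol\Pi_s\mathbf C_j\boldsymbol\Pi_r=0$ for $|r-s|>1$. Let $\mathbf U=\sum_r\mathrm i^r\boldsymbol\Pi_r$, which is unitary. Comparing blocks gives
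$$
\mathbf{MC}_j-\mathbf C_j\mathbf M=\frac1{2\mathrm i}\big(\mathbf{UC}_j\mathbf U^*-\mathbf U^*\mathbf C_j\mathbf U\big).
$$
This commutator therefore has operator norm at most one. Its entries are $\mathbf M_{uv}(v_j-u_j)$. Consequently,
$$
\mathbf M_{uv}^2\le\frac14\quad(u\ne v),\qquad2^{-N}\sum_{u,v:\,u_j\ne v_j}\mathbf M_{uv}^2\le\frac14.\tag{13}
$$

Let $a_t$ be $2^{-N}$ times the sum of $\mathbf M_{uv}^2$ over ordered pairs at Hamming distance $t$. The eigenvalues of $\mathbf M$ give $\sum_ta_t=N/4$. Summing (13) over $j$ gives $\sum_tta_t\le N/4$. Thus $\sum_{t\ge2}a_t\le a_0$, and so $N/4-a_1\le2a_0$.

Let $a_*$ be the part of $a_1$ that comes from neighboring pairs on which $\operatorname{sgn}f$ changes. By (13), the numbers $1/4-\mathbf M_{uv}^2$ are nonnegative on neighboring pairs, and their normalized sum is $N/4-a_1$. Hence
$$
\tfrac14\operatorname{Inf}(\operatorname{sgn}f)\le a_*+2a_0.
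$$
On the pairs counted by $a_*$, both $\chi$ and $\operatorname{sgn}f$ change, so $\mathbf H_{uu}=\mathbf H_{vv}$. On these pairs and on the diagonal, the entries of $\mathbf{MH}+\mathbf{HM}$ are therefore $\pm2\mathbf M_{uv}$. This gives $\|\mathbf{MH}+\mathbf{HM}\|^2\ge4(a_*+a_0)$, and (12) follows.

**Step 2: approximate orthogonality.** Since $\mathbf H$ is orthogonal, the numbers $\|\boldsymbol\Pi_s\mathbf H\boldsymbol\Pi_r\|^2$ form a probability distribution on pairs $(r,s)$. Both marginals are $\operatorname{Bin}(N,\frac12)$. Let $\kappa$ be the mass of the set $\{r+s<N-D\}$. We show that
$$
\kappa\le N\ell_D(\tilde f)^2/\eta^2.\tag{14}
$$
Let $\boldsymbol\Pi_{\le r}$ be the orthogonal projection onto $\mathcal V_r$, and let $\mathbf P_r$ be the orthogonal projection onto the polynomials of degree at most $r$. The matrix $\mathbf T_r=\operatorname{diag}(|\tilde f|^{-1/2})\boldsymbol\Pi_{\le r}$ has operator norm at most $\eta^{-1/2}$ and satisfies $\mathbf T_r=\mathbf P_r\mathbf T_r$. Therefore
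$$
\boldsymbol\Pi_{\le s}\mathbf H\boldsymbol\Pi_{\le r}=\mathbf T_s^\top\,\mathbf P_s\operatorname{diag}(\chi\tilde f)\mathbf P_r\,\mathbf T_r.
$$
Multiplication by $\chi(u)\prod_{j\in A}u_j$ sends the character of a set $S$ to that of the complement of $S\triangle A$. Computing the norm in the basis of characters, with $S$ a uniform subset of $[N]$, we obtain
$$
\|\boldsymbol\Pi_{\le s}\mathbf H\boldsymbol\Pi_{\le r}\|^2\le\eta^{-2}\sum_A\hat{\tilde f}(A)^2\,\mathbb P\big(|S|\le r,\ |S\triangle A|\ge N-s\big).
$$
If $r+s<N-D$, the event on the right implies $|S\triangle A|-|S|>D$. This difference has the law of $\Delta_{|A|}$, so the right side is at most $\ell_D(\tilde f)^2/\eta^2$. At most $N$ values of $r$ contribute to $\kappa$. Taking the largest admissible $s$ for each of them proves (14).

**Step 3: bounding the anticommutator.** Draw $(r,s)$ from the distribution in Step 2. Put $\zeta=N/2-r$ and $\zeta'=s-N/2$. These variables have the same law, and $\mathbb E|\zeta|\le\sqrt N/2$. Also $\mathbb P(\zeta-\zeta'>D)=\kappa$, and
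$$
\|\mathbf{MH}+\mathbf{HM}\|^2=\mathbb E(\zeta-\zeta')^2.
$$
The increasing function $\psi(t)=t|t|$ satisfies
$$
\tfrac12(t-t')^2\le|\psi(t)-\psi(t')|\le|t-t'|(|t|+|t'|).
$$
Since $\mathbb E\psi(\zeta)=\mathbb E\psi(\zeta')$ and $|\psi(\zeta)|\le N^2/4$,
$$
\mathbb E(\zeta-\zeta')^2\le2\,\mathbb E|\psi(\zeta)-\psi(\zeta')|=4\,\mathbb E\{\psi(\zeta)-\psi(\zeta')\}_+\le4D\sqrt N+2\kappa N^2.
$$
Combining this with (11), (12) and (14) proves the proposition. ∎

### B.2 Proof of Lemma A.2

For $B=\infty$ this is a standard covariance argument (Rogers and Wagner, 1978; Kale et al., 2011). For finite $B$, the vote can be very unstable when the bags and seeds are held fixed, so we first average over some of them.

For a bounded function $q$ on $\mathcal X$, put
$$
\mathcal L(q,(x,y))=\tfrac12\big\{\mathbb E[Yq(X)]-yq(x)\big\},
$$
where the expectation is over the test point only. This functional is linear in $q$ and has mean zero in its second argument. We have $\hat R_n-\bar R_n=n^{-1}\sum_i\mathcal L_i$, where $\mathcal L_i=\mathcal L(g_i,Z_i)$ and $\mathbb E\mathcal L_i^2\le1/4$. By exchangeability, it suffices to prove $\mathbb E\mathcal L_1\mathcal L_2\le2\gamma_n$.

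Let $\mathcal G$ be generated by $Z_3,\dots,Z_n$, by all the indicators $\mathbf 1\{1\in I_b\}$ and $\mathbf 1\{2\in I_b\}$, and by the pairs $(I_b,\omega_b)$ for bags that contain neither $1$ nor $2$. For $B=\infty$, use $Z_3,\dots,Z_n$ only. Define
$$
q_1^z(x)=\mathbb E[g_1(x)\mid\mathcal G,Z_2=z],\qquad q_2^z(x)=\mathbb E[g_2(x)\mid\mathcal G,Z_1=z].
$$
Given $(\mathcal G,Z_1,Z_2)$, the remaining randomness in $g_1$ and $g_2$ comes from disjoint sets of bags. The two classifiers are therefore conditionally independent, and
$$
\mathbb E\mathcal L_1\mathcal L_2=\mathbb E\big[\mathcal L(q_1^{Z_2},Z_1)\,\mathcal L(q_2^{Z_1},Z_2)\big].
$$
The second factor is bounded by one and has mean zero in $Z_2$. If $q_1^{Z_2}$ is replaced by $q_1^{Z_2'}$ for an independent copy $Z_2'$, the expectation thus vanishes. Subtracting gives
$$
\mathbb E\mathcal L_1\mathcal L_2\le\mathbb E\big|\mathcal L(q_1^{Z_2}-q_1^{Z_2'},Z_1)\big|\le\mathbb E\big|q_1^{Z_2}(X)-q_1^{Z_2'}(X)\big|.\tag{15}
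$$
For $B=\infty$, the right side is $2\gamma_n$.

For $B<\infty$, condition on $\mathcal G$ and $Z_2=z$. The sum defining $g_1(x)$ is a known number plus a known number of independent signs, each with mean
$$
\theta(x,z)=\mathbb E[h_1(x)\mid1\notin I_1,\ 2\in I_1,\ Z_2=z,\ Z_3,\dots,Z_n].
$$
Hence $q_1^z(x)$ is a nondecreasing function of $\theta(x,z)$, and $\theta$ does not depend on the realized bags or seeds. Given $(X,\mathcal D_n,Z_2')$, the difference on the right of (15) is therefore always nonnegative or always nonpositive. We may average over the bags and seeds inside the absolute value, and the result is $2\gamma_n$. ∎

### B.3 Proof of Lemma A.3

We first check that $\mathbb P(A\subseteq I)\le p^{|A|}$. Without replacement, the probability is a product of ratios $(m-t)/(n-t)\le p$. With replacement, let $j\notin A$. Conditioning on $j\notin I$ amounts to redrawing each copy of $j$ from the other indices, which can only increase the probability that $A\subseteq I$. Conditioning on $j\in I$ can thus only decrease it, and induction on $|A|$ gives the claim.

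Write $f=\mathbb E_Ik_I$, where $k_I(u)=\mathbf 1\{1\notin I\}\,\mathbb E_\omega h(x;Z_I,\omega)$. Each $k_I$ is bounded by one and depends only on the coordinates in $I$. Hence $f$ has degree at most $m$. By the Cauchy–Schwarz inequality,
$$
\hat f(A)^2=\big(\mathbb E_I[\mathbf 1\{A\subseteq I\}\hat k_I(A)]\big)^2\le p^{|A|}\,\mathbb E_I\hat k_I(A)^2.
$$
Parseval's identity gives $\sum_A\hat f(A)^2p^{-|A|}\le1$. Finally, Chernoff's bound gives
$$
\mathbb P(\Delta_s>D)\le e^{-\lambda D}(\cosh\lambda)^s=e^{-\lambda D}p^{-s}.
$$
Substituting this into the definition of $\ell_D$ completes the proof. ∎

### B.4 Proof of Lemma A.4

**Part 1.** We have $\varphi(0)=1-e^{1/\sigma^2}\le-1/\sigma^2$. For $|w|\ge2$, put $t=w^2/(4\sigma^2)$. Then $\varphi(w)\ge1-e^{-t}\ge t/(1+t)$.

**Part 2.** Write $\|G\|_\varepsilon^2=\sum_A\hat G(A)^2(1+\varepsilon)^{|A|}$. We have $G=1-e^{1/\sigma^2}Q$, where
$$
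Q(u)=\exp\Big\{-\frac{(\sum_ju_j+b)^2}{2\sigma^2}\Big\}=\mathbb E\Big[e^{\mathrm itb}\prod_j(\cos t+\mathrm iu_j\sin t)\Big],\qquad t\sim\mathcal N(0,\sigma^{-2}).
$$
With $t'$ an independent copy of $t$, the binomial theorem gives
$$
\|Q\|_\varepsilon^2=\mathbb E\Big[e^{\mathrm i(t-t')b}\big\{\cos(t-t')+\varepsilon\sin t\sin t'\big\}^N\Big].
$$
We use $|\cos y|\le1-\frac12\sin^2y$ and $N\varepsilon|tt'|\le\sigma^2(t^2+t'^2)/4$. Absorbing the latter term into the Gaussian density yields
$$
\|Q\|_\varepsilon^2\le\mathbb E\exp\Big\{-\frac N2\sin^2(t-t')+\frac{\sigma^2(t^2+t'^2)}4\Big\}=2\,\mathbb Ee^{-(N/2)\sin^2y},\qquad y\sim\mathcal N(0,4/\sigma^2).
$$
The density of $y$ is unimodal with maximum below $\sigma/5$, and $\sigma\ge1$. The density of $y$ modulo $\pi$ is therefore at most $\sigma/5+1/\pi\le\sigma$. Since $|\sin y|\ge2|y|/\pi$ on $[-\pi/2,\pi/2]$,
$$
\|Q\|_\varepsilon^2\le2\sigma\int_{\mathbb R}e^{-2Ny^2/\pi^2}\,\mathrm dy\le\frac{8\sigma}{\sqrt N}\le16\sqrt\varepsilon.
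$$
As $\hat Q(\emptyset)\ge0$, we conclude that $\|G\|_\varepsilon^2\le1+e^2\|Q\|_\varepsilon^2\le1+120\sqrt\varepsilon\le e^{120\lambda_*}$.

**Part 3.** Comparing the sum over nonzero integers with an integral bounds the expectation by
$$
\frac1{\sqrt n}\int_{\mathbb R}\log(1+16\sigma^2/w^2)\,\mathrm dw=\frac{8\pi\sigma}{\sqrt n}=8\pi\sqrt{2\varepsilon}.
$$
For $\varepsilon\le1$ this suffices, because $\lambda_*\ge\sqrt\varepsilon\log2$. For $\varepsilon>1$, use $\log(1+\varepsilon t)\le\log\varepsilon+\log(1+t)$ together with the bound for $\varepsilon=1$. The expectation is then at most $\log\varepsilon+8\pi\sqrt2$. This is at most $120\lambda_*$, because $\log\varepsilon\le2\lambda_*$ and $\lambda_*\ge\log2$. Thus $C_0=120$ works in Parts 2 and 3. ∎
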